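\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\SDR}{\mathsf{SDR}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Near-Optimal Channel-Agnostic Coding of One Bounded Sample:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the transmission of one sample from $[-\frac12,\frac12]$ over $N$ uses of an additive white Gaussian noise (AWGN) channel whose signal-to-noise ratio ($\SNR$) is unknown to the transmitter. For a uniform sample and fixed $N$, Maddah-Ali and Mohajer showed that a single encoder achieves mean-squared error $O(\SNR^{-N}(\log\SNR)^{10N})$ as $\SNR\to\infty$. We give a short, self-contained proof of their theorem, with $4N$ in place of $10N$. The encoder distributes the ordinary binary digits of the sample among the channel uses, and gives the $k$th digit of each use the amplitude $2^{-k}/k$. The decoder recovers the digits by successive sign tests. The analysis looks only at the first wrong decision, and uses one moment of the noise. The resulting bound has explicit constants, and holds at every $\SNR$ and for every source distribution on $[-\frac12,\frac12]$.
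\end{abstract}

\section{Introduction}
Suppose that $M$ samples of an analog source have to be conveyed over $N$ uses of a noisy channel with small mean-squared error $D$. The right design depends on the block length. For \emph{long codes}, nothing is lost asymptotically by quantizing the source and protecting the result with a channel code. For \emph{short codes}, this separation has a cost, which is quantified by the dispersion analysis of~\cite{KV}.

\emph{Few-shot codes}, in the terminology of~\cite{MM}, have only a handful of channel uses. They are meant for delay-critical tasks, such as feedback of channel measurements and remote control. Such tasks often leave no time to learn the noise level. One therefore looks for a \emph{channel-agnostic} code, that is, one encoder that serves all values of $\SNR$. For $M=1$ uniform sample and an AWGN channel, no code has distortion of smaller order than $\SNR^{-N}$. The question is how closely a fixed encoder can follow this bound as $\SNR\to\infty$.

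Several constructions rearrange the digits of the source, an idea that goes back to Shannon~\cite{Shannon}. Santhi and Vardy~\cite{SV} superpose coded bits with geometrically decreasing amplitudes, and decode them by successive cancellation, in the spirit of~\cite{Cover}. Taherzadeh and Khandani~\cite[Theorem~3]{TK} distribute the bits of one sample cyclically among the channel uses, with amplitudes $\alpha^{-k}$ for some $\alpha>2$. This gives the decay exponent $N/\log\alpha<N$. Their second scheme~\cite[Theorem~6]{TK} places zeros between blocks of bits of growing length, and achieves $D\le \SNR^{-N}2^{O(\sqrt{\log\SNR})}$. The decay exponent is also studied in~\cite{BN}.

Maddah-Ali and Mohajer~\cite[Theorem~1]{MM} reduced the excess factor to $O((\log\SNR)^{10N})$. Theirs is, to our knowledge, the only earlier proof of a polylogarithmic bound. It introduces a \emph{progressive expansion}, whose base grows with the position of the digit, and reserves two symbols at each position to absorb carries. The argument then establishes the uniqueness of this expansion and the statistics of its digits, computes the transmit power, tracks the carries, and combines a Gaussian tail bound with an estimate for the inverse of the factorial.

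In this paper, we prove the same theorem, with the smaller exponent $4N$, without any of these steps. We take the first scheme of~\cite{TK} and replace its amplitudes $\alpha^{-k}$ by $2^{-k}/k$. Each amplitude then exceeds the sum of all later ones by at least $2^{-k}/(2k^2)$. Hence the first decoding error can occur at level $k$ only if the noise is at least that large, and such an error moves the estimate by at most $2^{-(k-1)N}$. Eliminating $k$ between these two statements gives the theorem.

The comparison of one amplitude with the sum of the later ones is taken from~\cite{TK}, and the signed superposition with successive decoding from~\cite{SV}. Gaps whose relative width at level $k$ is of order $1/k$ already appear in~\cite{MM}. Non-geometric amplitudes appear in~\cite[Section~VI]{TK}, where they are tuned to the $\SNR$. Our contribution is the fixed sequence $2^{-k}/k$, together with an error bound that holds for every realization of the noise.

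\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and $(2N-1)!!=1\cdot3\cdots(2N-1)$. We set $\sgn(y)=1$ for $y\ge0$ and $\sgn(y)=-1$ for $y<0$. All logarithms are in base $2$.

\section{Problem Formulation}
The source is a single random variable $U$ with values in $[-\frac12,\frac12]$. A scheme consists of encoding functions $\phi_1,\dots,\phi_N:[-\frac12,\frac12]\to\mathbb{R}$ and a decoding function $\psi:\mathbb{R}^N\to\mathbb{R}$. In channel use $n\in[N]$, the transmitter sends $X(n)=\phi_n(U)$ and the receiver observes
\[
Y(n)=X(n)+Z(n).
\]
Here $Z(1),\dots,Z(N)$ are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ and independent of $U$. The receiver outputs $\hat U=\psi(Y(1),\dots,Y(N))$. We are concerned with two quantities:
\begin{itemize}
\item the power, which must satisfy $\frac1N\sum_{n=1}^N\E[X(n)^2]\le P$;
\item the distortion $D=\E[(\hat U-U)^2]$.
\end{itemize}
As in~\cite{MM}, we rescale the channel so that $P=1$, and thus $\SNR=P/\sigma^2=1/\sigma^2$. A scheme is \emph{channel-agnostic} if the same encoding functions are used for every $\sigma>0$.

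\subsection{The Fundamental Limits}
Let $U$ be uniform, so that its differential entropy is $0$ and its variance is $1/12$. The signal-to-distortion ratio is then $\SDR=1/(12D)$. The Shannon lower bound on the rate-distortion function, the data processing inequality, and the AWGN capacity formula~\cite{CT} give
\[
-\tfrac12\log(2\pi eD)\le I(U;\hat U)\le\tfrac N2\log(1+\SNR).
\]
Consequently, every scheme satisfies
\begin{equation}\label{eq:converse}
\SDR\le\frac{\pi e}{6}(1+\SNR)^N.
\end{equation}
This bound is our benchmark. It plays no role in the achievability proof.

\section{The Main Results}
The scheme is described in Section~\ref{sec:scheme}, and the two results below are proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
For every $N\ge1$, there is a channel-agnostic scheme that meets the power constraint and, for every distribution of $U$ on $[-\frac12,\frac12]$ and every $\SNR>0$, achieves
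\begin{equation}\label{eq:main}
D\le c_1\frac{(\log\SNR)^{4N}}{\SNR^N}+c_2\frac1{\SNR^N},
\qquad c_1=N\,(2N-1)!!,\quad c_2=4^N.
\end{equation}
The decoder of this scheme does not depend on $\SNR$ either.
\end{theorem}

Since $t^{4N}\le t^{10N}+1$ for every real $t$, the bound~\eqref{eq:main} implies
\[
D\le c_1\frac{(\log\SNR)^{10N}}{\SNR^N}+(c_1+c_2)\frac1{\SNR^N}.
\]
For uniform $U$, this is~\cite[Theorem~1]{MM}, with the remainder term $c_3=o(\SNR^{-N})$ of that theorem equal to zero. In terms of $\SDR$, we obtain the following.

\begin{corollary}\label{cor:SDR}
For $U$ uniform on $[-\frac12,\frac12]$ and every $\SNR\ge2$, the same scheme satisfies
\[
N\log\SNR-4N\log\log\SNR-\log\big(12(c_1+c_2)\big)
\le\log\SDR\le N\log(1+\SNR)+\log\frac{\pi e}{6}.
\]
The upper bound holds for every scheme, so both bounds also hold for the optimum $\SDR$.
\end{corollary}

\section{An Achievable Scheme}\label{sec:scheme}
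\subsection{Preliminaries: Signed Digits and Their Amplitudes}
Let $U+\frac12=\sum_{j\ge1}b_j2^{-j}$, with $b_j\in\{0,1\}$, be the binary expansion of $U+\frac12$. If there are two such expansions, we take the terminating one. For $k\ge1$ and $n\in[N]$, put $U_{kn}=2b_{(k-1)N+n}-1\in\{-1,1\}$. Then
\begin{equation}\label{eq:source}
U=\frac12\sum_{k=1}^\infty\sum_{n=1}^N\frac{U_{kn}}{2^{(k-1)N+n}}.
\end{equation}
We refer to $U_{k1},\dots,U_{kN}$ as the digits of \emph{level} $k$, and assign to them the amplitude
\[
w_k=\frac{2^{-k}}{k}.
\]
The next lemma contains all that we need about these numbers. Its short proof is in the Appendix.

\begin{lemma}\label{lm:margin}
We have $\sum_{k\ge1}w_k\le1$, and for every $k\ge1$,
\[
w_k-\sum_{j>k}w_j\ge\frac{2^{-k}}{2k^2}.
\]
\end{lemma}

\subsection{The Encoder and the Decoder}
\noindent$\bullet$ \textbf{Encoding:} In channel use $n\in[N]$, the transmitter sends
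\begin{equation}\label{eq:encoder}
X(n)=\sum_{k=1}^\infty w_kU_{kn}.
\end{equation}
Lemma~\ref{lm:margin} gives $|X(n)|\le1$, so the power constraint holds.

\begin{remark}[\textbf{The Intuition Behind the Amplitudes}]
With amplitudes $2^{-k}$, the later digits can cancel a given digit exactly, and then an arbitrarily small noise can flip it. With amplitudes $\alpha^{-k}$ and $\alpha>2$, each digit has a positive margin, but this margin is smaller than $2^{-k}$ by a factor exponential in $k$. With amplitudes $2^{-k}/k$, the factor is only polynomial in $k$. The levels that matter have $k\le\log(1/\sigma)$, so the loss is a power of $\log\SNR$.
\end{remark}

\noindent$\bullet$ \textbf{Decoding:} For each $n\in[N]$ and $k=1,2,\dots$, the receiver subtracts the digits it has already decided and takes the sign of what remains:
\begin{equation}\label{eq:decoder}
\hat U_{kn}=\sgn\Big(Y(n)-\sum_{j<k}w_j\hat U_{jn}\Big).
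\end{equation}
It then outputs
\begin{equation}\label{eq:estimate}
\hat U=\frac12\sum_{k=1}^\infty\sum_{n=1}^N\frac{\hat U_{kn}}{2^{(k-1)N+n}}.
\end{equation}
None of the maps~\eqref{eq:encoder}--\eqref{eq:estimate} involves $\sigma$ or the distribution of $U$.

\section{Performance Analysis}\label{sec:analysis}
Let $Z_{\max}=\max_{n\in[N]}|Z(n)|$. We first bound the error deterministically.

\begin{prop}\label{prop:pointwise}
For every $\sigma>0$ and every realization of the source and the noise,
\[
|\hat U-U|\le\Big(\max\big\{2\sigma,\ (\log\SNR)^2Z_{\max}\big\}\Big)^N.
\]
\end{prop}

\begin{proof}
If all digits are decoded correctly, then $\hat U=U$. Otherwise, let $k$ be the first level that contains an error, say $\hat U_{kn}\ne U_{kn}$. The first $(k-1)N$ terms of~\eqref{eq:source} and~\eqref{eq:estimate} agree, and so
\begin{equation}\label{eq:error}
|\hat U-U|\le\sum_{j>(k-1)N}2^{-j}=\big(2^{1-k}\big)^N.
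\end{equation}
Since the earlier levels are correct, the argument of $\sgn$ in~\eqref{eq:decoder} equals $R=\sum_{j\ge k}w_jU_{jn}+Z(n)$. Therefore,
\begin{equation}\label{eq:noise}
0\stackrel{\rm(a)}{\ge}U_{kn}R\ge w_k-\sum_{j>k}w_j-|Z(n)|
\stackrel{\rm(b)}{\ge}\frac{2^{-k}}{2k^2}-Z_{\max},
\end{equation}
where (a) holds because $\sgn(R)\neq U_{kn}$, and (b) follows from Lemma~\ref{lm:margin}.

If $2^{-k}\le\sigma$, then $2^{1-k}\le2\sigma$. If instead $2^{-k}>\sigma$, then $2k<\log\SNR$, and~\eqref{eq:noise} yields
\[
2^{1-k}\le(2k)^2Z_{\max}\le(\log\SNR)^2Z_{\max}.
\]
In both cases, the claim follows from~\eqref{eq:error}.
\end{proof}

Squaring the bound of Proposition~\ref{prop:pointwise} and replacing each maximum by a sum, we get
\begin{equation}\label{eq:square}
(\hat U-U)^2\le4^N\sigma^{2N}+(\log\SNR)^{4N}\sum_{n=1}^NZ(n)^{2N}.
\end{equation}
Now take expectations. Since $\E[Z(n)^{2N}]=(2N-1)!!\,\sigma^{2N}$ and $\sigma^{2N}=\SNR^{-N}$, the result is~\eqref{eq:main}. This proves Theorem~\ref{thm:main}.

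For $\SNR\ge2$ we have $\log\SNR\ge1$, and hence $D\le(c_1+c_2)(\log\SNR)^{4N}\SNR^{-N}$. Substituting this into $\SDR=1/(12D)$ gives the lower bound of Corollary~\ref{cor:SDR}. The upper bound is~\eqref{eq:converse}.

\begin{remark}[\textbf{Other Noise Distributions}]
Inequality~\eqref{eq:square} holds for every noise vector. Thus, for any additive noise with $\E[Z(n)^{2N}]\le\kappa\sigma^{2N}$ for all $n\in[N]$, the bound~\eqref{eq:main} holds with $c_1=N\kappa$. No independence is needed.
\end{remark}

\begin{remark}[\textbf{A Smaller Exponent}]
Fix $0<\epsilon\le1$ and use the amplitudes $w_k=2^{-k}k^{-\epsilon}$ instead. Their sum is still at most $1$, and by the mean value theorem,
\[
w_k-\sum_{j>k}w_j\ge2^{-k}\big(k^{-\epsilon}-(k+1)^{-\epsilon}\big)\ge\frac{\epsilon\,2^{-k}}{(2k)^{1+\epsilon}}.
\]
With this margin in~\eqref{eq:noise}, Proposition~\ref{prop:pointwise} holds with $\frac2\epsilon|\log\SNR|^{1+\epsilon}$ in place of $(\log\SNR)^2$. Hence, in the setting of Theorem~\ref{thm:main},
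\[
D\le c_1\Big(\frac2\epsilon\Big)^{2N}\frac{|\log\SNR|^{2N(1+\epsilon)}}{\SNR^N}+c_2\frac1{\SNR^N}.
\]
So the exponent $4N$ can be lowered to any fixed number above $2N$, at the price of a larger constant. We do not claim that $2N$ is the best possible.
\end{remark}

\appendix[Proof of the Lemma]
\begin{proof}[Proof of Lemma~\ref{lm:margin}]
For every $k\ge0$,
\[
\sum_{j>k}w_j\le\frac1{k+1}\sum_{j>k}2^{-j}=\frac{2^{-k}}{k+1}.
\]
The case $k=0$ is the first claim. For $k\ge1$, it follows that
\[
w_k-\sum_{j>k}w_j\ge2^{-k}\Big(\frac1k-\frac1{k+1}\Big)=\frac{2^{-k}}{k(k+1)}\ge\frac{2^{-k}}{2k^2}.\qedhere
\]
\end{proof}

\end{document}
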